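# A Short Proof of the Risk Bounds for Monotone Accelerated Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Zuo and Pan (2025) prune large language models by ℓ₀-penalized least squares, using iterative hard thresholding (IHT) and a monotone accelerated variant (mAIHT). Their main result bounds the population risk of the iterates by a multiple of the best sparse risk. We give one short proof for both algorithms. It completes a square in the penalized objective and obtains a linear recursion for the empirical risk. The only substantial outside tool is Hoeffding's inequality. For mAIHT, the admissible restricted isometry constant rises from about 0.3478 to 1/2, and the multiple of the optimal risk falls by a factor greater than 16. We also identify and partly repair a gap in the original treatment of rank-deficient calibration data.

## 1. Introduction

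Layer-wise pruning replaces a trained weight matrix by a sparse matrix with nearly the same outputs on a calibration sample. Wen et al. (2025) analyze two algorithms for this task: IHT (Blumensath & Davies, 2008) and mAIHT, which adds the acceleration scheme of Li & Lin (2015). Their main theorem is the risk bound for mAIHT (their Theorem 3.8), with a companion bound for IHT (their Theorem 3.6).

Their proof follows the distance from an iterate to a sparse comparator, as in Blumensath & Davies (2009). The acceptance test of mAIHT, however, compares objective values. They therefore control the support of an auxiliary monitoring sequence, invoke two restricted isometry lemmas, and convert between distances and residuals at every step. We know of no other proof of these theorems.

The closest earlier work concerns the ℓ₀-constrained iteration. Garg & Khandekar (2009) analyze it through its residual. Their condition amounts to a restricted condition number below 2 (Sra, 2009), which corresponds to our threshold 1/2. The constrained form of our comparison inequality appears in Blumensath (2011, equation (25) of the arXiv version), where it is converted into a distance recursion. Blumensath (2012) allows accelerated updates that do not increase the residual. We borrow the function-value approach from these papers and apply it to the penalized surrogate of Blumensath & Davies (2008). Keeping the penalty in the comparison removes all need to study the support or the limit of the monitoring sequence.

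The contributions are the following.

1. We prove both risk bounds at once, with explicit and smaller constants. The complete proof is Appendices A, C.1 and C.2. It uses no convergence theorem and no property of restricted isometries beyond the definition.
2. We recover the fixed-point and convergence-rate results from the same inequality, with a linear rate and without Kurdyka–Łojasiewicz theory.
3. We clarify the role of boundedness. The original mAIHT proof uses bounded iterates, on the strength of a claim that is valid only for calibration matrices of full column rank. Our main proof covers every bounded run, and a supplement covers unbounded runs for large samples. Section 3.3 states the cases that neither paper settles.

**Notations.** For a matrix $A$, we write $\|A\|$ for the Frobenius norm, $\|A\|_2$ for the spectral norm and $\|A\|_0$ for the number of nonzero entries. The operator $\mathrm H_\theta$ keeps the entries of modulus greater than $\theta$ and sets the others to zero.

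## 2. Method and Algorithm

### 2.1. Model formulation

Let $\widehat W\in\mathbb R^{d_1\times d_2}$ be the trained weights and $X\in\mathbb R^{n\times d_1}$ the calibration matrix. Define

$$
\widetilde R(W)=\|X(W-\widehat W)\|^2,\qquad f=\tfrac12\widetilde R,\qquad \mathcal L(W)=f(W)+\lambda\|W\|_0 .
$$

We take $\lambda>0$, since for $\lambda=0$ both algorithms stay at $\widehat W$ and have zero risk. Put $L=\|X\|_2^2$ and $\Lambda=2\lambda d_1d_2$.

### 2.2. The IHT and mAIHT iterations

Fix step sizes $\alpha,\alpha_1\in(0,1/L)$. Both algorithms start at $W^1=\widehat W$ and compute

$$
V^{k+1}=\mathrm H_{\sqrt{2\alpha\lambda}}\big(W^k-\alpha\nabla f(W^k)\big).
$$

IHT sets $W^{k+1}=V^{k+1}$. The mAIHT algorithm also computes $Z^{k+1}=\mathrm H_{\sqrt{2\alpha_1\lambda}}(Y^k-\alpha_1\nabla f(Y^k))$ at an extrapolated point $Y^k$. It takes as $W^{k+1}$ whichever of $Z^{k+1}$ and $V^{k+1}$ has the smaller value of $\mathcal L$.

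The formula for $Y^k$ plays no role below. We use only two properties, shared by both algorithms.

- **(P1)** $\mathcal L(W^{k+1})\le \mathcal L(V^{k+1})$.
- **(P2)** The nonzero entries of the iterates are bounded away from zero. Consequently, the terms of a convergent subsequence eventually have the same support as its limit.

## 3. Theoretical Analysis

Define the quadratic form

$$
D(\Delta)=\alpha^{-1}\|\Delta\|^2-\|X\Delta\|^2\ \ge\ (\alpha^{-1}-L)\|\Delta\|^2\ \ge\ 0 .
$$

All the results follow from one inequality.

**Lemma 3.1 (Comparison inequality).** *For every $k\ge1$ and every matrix $U$,*

$$
2\mathcal L(W^{k+1})+D(V^{k+1}-W^k)\le 2\mathcal L(U)+D(U-W^k). \tag{1}
$$

Taking $U=W^k$ shows that $\mathcal L(W^k)$ decreases to a limit $\mathcal L^*\ge 0$. In particular,

$$
\widetilde R(W^k)\le 2\mathcal L(W^k)\le 2\mathcal L(\widehat W)\le\Lambda . \tag{2}
$$

### 3.1. Convergence and convergence rate

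A matrix $W$ is an *$\alpha$-fixed point* if it minimizes $U\mapsto\frac12\|U-W+\alpha\nabla f(W)\|^2+\alpha\lambda\|U\|_0$. For $X\neq0$, let $\mu$ be the smallest positive eigenvalue among all principal submatrices of $X^{\mathrm T}X$.

**Theorem 3.2 (Convergence and rate).** *For IHT and mAIHT, every accumulation point of $\{W^k\}$ is an $\alpha$-fixed point, and for all large $k$,*

$$
\mathcal L(W^{k+1})-\mathcal L^*\le(1-\alpha\mu)^2\big(\mathcal L(W^k)-\mathcal L^*\big).
$$

*For IHT, the whole sequence converges.*

This improves the sublinear rates in Theorem 3.4 of Wen et al. (2025). Linear rates for related methods are known through the Kurdyka–Łojasiewicz exponent (Li & Pong, 2018; Wu et al., 2018). The proof of Theorem 3.4 below does not use Theorem 3.2.

### 3.2. Risk upper bounds

Let $X=n^{-1/2}(x_1,\dots,x_n)^{\mathrm T}$, where the $x_i$ are independent copies of a random vector $x$ with $\|x\|_2\le M_x$ almost surely. Put $\Sigma=\mathbb E\,xx^{\mathrm T}$. For $\delta\in(0,1)$, the population risk and the sampling error are

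$$
R(W)=\mathbb E\|x^{\mathrm T}(W-\widehat W)\|^2,\qquad \varepsilon=d_1M_x^2\sqrt{\frac{2\log(2d_1^2/\delta)}{n}} .
$$

**Definition 3.3** (Candès & Tao, 2005)**.** The restricted isometry constant $\delta_t$ of $I_{d_2}\otimes\sqrt\alpha X$ is the least nonnegative number such that

$$
(1-\delta_t)\|\Delta\|^2\le\alpha\|X\Delta\|^2\le(1+\delta_t)\|\Delta\|^2
$$

for all $\Delta\in\mathbb R^{d_1\times d_2}$ with $\|\Delta\|_0\le t$.

**Theorem 3.4 (Risk upper bound for IHT and mAIHT).** *Suppose that, with probability at least $1-\zeta$, the iterates are bounded (see Section 3.3) and*

1. *all accumulation points of $\{W^k\}$ have support size $s^*$, with $s^*\ge s$;*
2. *$\eta:=\delta_{s^*+s}\le\tau<1/2$.*

*Put $c=1/(1-2\eta)$. Then, with probability at least $1-\delta-\zeta$, there is a $K$ such that for all $k\ge K$ and all $U$ with $\|U\|_0\le s$,*

$$
R(W^k)\le c^2R(U)+\Lambda(2\eta)^{k-K}+\varepsilon\Big(8\alpha\Lambda+(c^2+10)\|U-\widehat W\|^2\Big). \tag{3}
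$$

*One may take any $K$ such that $s\le\|W^k\|_0\le s^*$ for all $k\ge K$.*

To recover the original statements, let $U=W^+$ be a fixed minimizer of $R$ over the $s$-sparse matrices. As in Wen et al. (2025), assume $\alpha,\lambda=O(1)$, and treat $d_1$, $d_2$, $M_x$ and $\|W^+-\widehat W\|$ as constants. Since $1\le c\le1/(1-2\tau)$, inequality (3) gives the following.

**Corollary 3.5.** *On the same event, for all $k\ge K$,*

$$
R(W^k)\le c^2\min_{\|W\|_0\le s}R(W)+O(1)\,(2\eta)^{k-K}+O\left(\sqrt{\frac{\log(2d_1^2/\delta)}{n(1-2\tau)^4}}\right). \tag{4}
$$

The two original theorems have the form

$$
R(W^k)\le C^2\min_{\|W\|_0\le s}R(W)+O\Big(\frac1{1-\rho_\tau}\Big)\rho^{k-K}+O\left(\sqrt{\frac{\log(2d_1^2/\delta)}{n(1-\rho_\tau)^4}}\right),
$$

where $\rho_\tau$ is the value of $\rho$ at $\eta=\tau$ and the parameters are as follows.

| Result | Condition | $\rho$ | $C$ |
|---|---|---|---|
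| Wen et al., Theorem 3.6 (IHT) | $\tau<1/2$ | $2\eta$ | $\frac{3}{1-2\eta}$ |
| Wen et al., Theorem 3.8 (mAIHT) | $\tau<0.3478\ldots$ | $2\eta\sqrt{\frac{1+\eta}{1-\eta}}$ | $1+\sqrt{\frac{1+\eta}{1-\eta}}\,\frac{4+2\eta}{1-\rho}$ |
| Corollary 3.5 (both) | $\tau<1/2$ | $2\eta$ | $\frac1{1-2\eta}$ |

In both original theorems, $\rho\ge2\eta$ and $\rho_\tau\ge2\tau$. Their constants satisfy $C=3c$ and $C>4c$, respectively. Hence (4) implies both bounds term by term, and with them Corollaries 3.7 and 3.9 of that paper. The original assumptions of equal step sizes and $\log(1/\delta)=O(n)$ are not needed.

### 3.3. Boundedness of the iterates

For IHT, boundedness adds nothing: the original theorem assumes convergence, and Theorem 3.2 proves it.

For mAIHT, Wen et al. (2025) do not list boundedness as a hypothesis. They use it in the first step of their proof, having deduced it from the coercivity of $\mathcal L$ (their Proposition A.4). But $\mathcal L$ is coercive only if $X$ has full column rank. Indeed, if $X\Delta=0$, then $\mathcal L(\widehat W+t\Delta)\le\lambda d_1d_2$ for all $t$.

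When $X$ has full column rank, (2) gives boundedness at once. So Theorem 3.4 needs no extra hypothesis wherever the original argument is valid. Full column rank also follows from hypothesis 2 whenever $s^*+s\ge d_1$, by applying Definition 3.3 to matrices with one nonzero column. This includes every pruned layer that keeps at least $d_1$ of its $d_1d_2$ weights.

For large samples we can drop boundedness altogether. The case $\Sigma=0$ is trivial, so let $\sigma$ be the smallest positive eigenvalue of $\Sigma$.

**Proposition 3.6.** *In Theorem 3.4, replace boundedness by the existence of an accumulation point, so that $s^*$ is defined. If $\varepsilon\le\sigma/2$, then with probability at least $1-\delta-\zeta$,*

$$
\limsup_{k\to\infty}R(W^k)\le c^2\Big(1+\frac{4\varepsilon}{\sigma}\Big)\min_{\|W\|_0\le s}R(W).
$$

This yields (4) for a large enough $K$, with a hidden constant that also depends on $\sigma$. The condition $\varepsilon\le\sigma/2$ holds for all large $n$ when $\log(1/\delta)=o(n)$.

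We do not know whether mAIHT can have an unbounded run when $X$ is rank deficient. Such a run would fall outside our risk bounds if it had no accumulation point or if $\varepsilon>\sigma/2$. The original proof covers no unbounded run.

## 4. Conclusion

The risk bounds for IHT and mAIHT both come from the recursion $\widetilde R(W^{k+1})\le2\eta\widetilde R(W^k)+c\widetilde R(U)$. Acceleration enters this recursion only through (P1), so it costs nothing in the constants or in the isometry condition. The same proof applies to any other acceleration scheme satisfying (P1) and (P2).

## A. Properties of the Optimization Function

**Proof of Lemma 3.1.** Fix $W$ and let $G=W-\alpha\nabla f(W)$. Since

$$
\widetilde R(U)=\widetilde R(W)+2\langle\nabla f(W),U-W\rangle+\|X(U-W)\|^2,
$$

completing the square gives

$$
2\mathcal L(U)+D(U-W)=\alpha^{-1}\|U-G\|^2+2\lambda\|U\|_0+\widetilde R(W)-\alpha\|\nabla f(W)\|^2. \tag{5}
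$$

The right side can be minimized over $U$ entry by entry. A zero entry costs $G_{ij}^2/\alpha$. A nonzero entry costs at least $2\lambda$, with equality when $U_{ij}=G_{ij}$. Hence $\mathrm H_{\sqrt{2\alpha\lambda}}(G)$ is a minimizer. For $W=W^k$ this minimizer is $V^{k+1}$, and (P1) gives (1). ∎

## B. Proof of Optimization Results

**Proof of Theorem 3.2.** Let $W^*$ be an accumulation point. By (P2), $\mathcal L(W^*)=\mathcal L^*$. Drop the nonnegative term $D(V^{k+1}-W^k)$ from (1) and pass to the limit along a subsequence tending to $W^*$. This gives

$$
2\mathcal L(W^*)\le2\mathcal L(U)+D(U-W^*)\quad\text{for all }U. \tag{6}
$$

By (5), this says that $W^*$ is an $\alpha$-fixed point.

For the rate, we start with the usual support argument (Blumensath & Davies, 2008; Lu, 2014). Inequality (1) with $U=W^k$ shows that $V^{k+1}-W^k\to0$. The nonzero entries of both matrices are bounded away from zero, so for large $k$ they have a common support $S_k$. Then $V^{k+1}$ is a gradient step from $W^k$ for the restriction of $f$ to matrices supported in $S_k$.

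In orthonormal eigencoordinates centered at a minimizer, this restriction equals its minimum plus $\frac12\sum_i a_iz_i^2$, with $a_i\in\{0\}\cup[\mu,L]$. The step multiplies $z_i$ by $1-\alpha a_i$. Put $q=(1-\alpha\mu)^2<1$ and $m(S)=\lambda|S|+\min_{\operatorname{Supp}(W)\subset S}f(W)$. By (P1),

$$
\mathcal L(W^{k+1})-m(S_k)\le q\big(\mathcal L(W^k)-m(S_k)\big).
$$

It follows that

$$
0\le(1-q)\big(\mathcal L(W^k)-m(S_k)\big)\le\mathcal L(W^k)-\mathcal L(W^{k+1})\to0 .
$$

Thus $m(S_k)\to\mathcal L^*$. Since $m$ takes finitely many values, $m(S_k)=\mathcal L^*$ for large $k$, which proves the rate.

For IHT, $S_k$ is constant from some index $k_1$ on. Each coordinate $z_i$ then converges, so $W^k$ converges to some $W^*$. ∎

Centering the coordinates at $W^*$ and using $y(1-y)^{2j}\le1/j$ for $y\in[0,1]$ also gives the explicit IHT estimate of Wen et al. (2025), namely $\mathcal L(W^{k_1+j})-\mathcal L^*\le\|W^{k_1}-W^*\|^2/(2\alpha j)$.

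## C. Proof of Statistical Results

### C.1. Technical lemmas

**Lemma C.1.** *Let $\|W\|_0\le s^*$, $\|U\|_0\le s$ and $\eta=\delta_{s^*+s}<1/2$. With $c=1/(1-2\eta)$,*

$$
\widetilde R(U)+D(U-W)\le2\eta\,\widetilde R(W)+c\,\widetilde R(U), \tag{7}
$$

$$
\|W-\widehat W\|^2\le8\alpha\widetilde R(W)+10\|U-\widehat W\|^2. \tag{8}
$$

*Proof.* Put $a=X(W-\widehat W)$ and $b=X(U-\widehat W)$. Definition 3.3 gives $(1-\eta)\|W-U\|^2\le\alpha\|a-b\|^2$. Combine this with $\|a-b\|^2\le(1+t)(\|a\|^2+\|b\|^2/t)$ at $t=1-2\eta$:

$$
D(U-W)\le\frac{\eta}{1-\eta}\|a-b\|^2\le2\eta\big(\|a\|^2+c\|b\|^2\big).
$$

Since $1+2\eta c=c$, this is (7).

Also, $\|W-U\|^2\le2\alpha\|a-b\|^2\le4\alpha\|a\|^2+4\|U-\widehat W\|^2$, because $\alpha L<1$. Substituting into $\|W-\widehat W\|^2\le2\|W-U\|^2+2\|U-\widehat W\|^2$ gives (8). ∎

The next lemma is the standard entrywise concentration argument, which Wen et al. (2025) also use.

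**Lemma C.2.** *With probability at least $1-\delta$,*

$$
|R(W)-\widetilde R(W)|\le\varepsilon\|W-\widehat W\|^2\quad\text{for all }W. \tag{9}
$$

*Proof.* By Hoeffding (1963), an average of $n$ independent variables in $[-B,B]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2B^2)}$. Apply this to the $d_1^2$ entries of $X^{\mathrm T}X$, with $B=M_x^2$ and $t=\varepsilon/d_1$. A union bound gives $\|\Sigma-X^{\mathrm T}X\|\le\varepsilon$ with probability at least $1-\delta$. Finally, $R(W)-\widetilde R(W)=\langle\Delta,(\Sigma-X^{\mathrm T}X)\Delta\rangle$ for $\Delta=W-\widehat W$. ∎

### C.2. Proof of Theorem 3.4

Work on the event, of probability at least $1-\delta-\zeta$, where the hypotheses and (9) hold.

Only finitely many iterates have support size different from $s^*$. Otherwise, boundedness and (P2) would give an accumulation point contradicting hypothesis 1. So there is a $K$ with $s\le\|W^k\|_0\le s^*$ for all $k\ge K$.

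Fix any such $K$, and let $k\ge K$ and $\|U\|_0\le s$. Since $\|W^{k+1}\|_0\ge\|U\|_0$, the penalties can be dropped from (1). Together with (7), this gives

$$
\widetilde R(W^{k+1})\le\widetilde R(U)+D(U-W^k)\le2\eta\,\widetilde R(W^k)+c\,\widetilde R(U).
$$

Iterate from $K$, using $\sum_{j\ge0}(2\eta)^j=c$ and (2):

$$
\widetilde R(W^k)\le c^2\widetilde R(U)+\Lambda(2\eta)^{k-K}.
$$

Now apply (9) to $W^k$ and to $U$:

$$
R(W^k)\le c^2R(U)+\Lambda(2\eta)^{k-K}+\varepsilon\big(\|W^k-\widehat W\|^2+c^2\|U-\widehat W\|^2\big).
$$

By (8) and (2), $\|W^k-\widehat W\|^2\le8\alpha\Lambda+10\|U-\widehat W\|^2$. This proves (3). ∎

### C.3. Proof of Proposition 3.6

Work again on the event where the hypotheses and (9) hold. Let $W^*$ be an accumulation point and let $\|U\|_0\le s$. Inequalities (6) and (7) give $\widetilde R(W^*)\le2\eta\widetilde R(W^*)+c\widetilde R(U)$, so $\widetilde R(W^*)\le c^2\widetilde R(U)$.

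By (8) and (2), the iterates with fewer than $s^*$ nonzero entries lie in a bounded set. Hypothesis 1 then shows that there are only finitely many of them. Hence

$$
\limsup_k\widetilde R(W^k)\le2\mathcal L^*-2\lambda s^*=\widetilde R(W^*)\le c^2\widetilde R(U).
$$

Let $P$ be the orthogonal projection onto the range of $\Sigma$. Almost surely $Px=x$, so neither risk changes when $W-\widehat W$ is replaced by $P(W-\widehat W)$. Since $\|P(W-\widehat W)\|^2\le R(W)/\sigma$, inequality (9) gives $|R(W)-\widetilde R(W)|\le(\varepsilon/\sigma)R(W)$ for all $W$. For $\varepsilon\le\sigma/2$ we conclude that

$$
\limsup_kR(W^k)\le c^2\,\frac{1+\varepsilon/\sigma}{1-\varepsilon/\sigma}\,R(U)\le c^2\Big(1+\frac{4\varepsilon}{\sigma}\Big)R(U).
$$

Taking $U=W^+$ finishes the proof. ∎
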